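\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textit{Proof.\quad}}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\viol}{viol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mat{A}}
\newcommand{\B}{\mat{B}}
\newcommand{\Q}{\mat{Q}}
\newcommand{\UU}{\mat{U}}
\newcommand{\V}{\mat{V}}
\newcommand{\W}{\mat{W}}
\newcommand{\Z}{\mat{Z}}

\title{\textbf{Impact of Nonlinearity on the Generalization of Denoising Autoencoders: Exact Test Error and Multiple Descents}}
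\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear denoising autoencoder with a bottleneck has a peak in its test error when the input dimension $d$ equals the sample size $n$, although it cannot interpolate its data. A skip connection nearly removes this peak. Whether these effects survive in nonlinear networks has remained open. We derive the exact high-dimensional test error of global minimizers for denoising autoencoders with untied weights, a monotone activation and a trained nonlinear decoder of any depth. The formula allows non-Gaussian low-rank data and covers the whole overparameterized regime under vanishing weight decay. It shows that the relevant threshold is the point at which the encoder can interpolate the optimal \emph{latent codes}. We then establish three phenomena. First, for strictly increasing activations the test error diverges on both sides of $d=n$, regardless of the size of the decoder. Second, the suppression of this peak by a skip connection depends on linearity: it fails for every non-linear leaky ReLU, and we compute the resulting pole exactly. Third, ReLU units can split the peak. For clustered data at low noise we obtain the entire learning curve, which has one peak for each bottleneck unit.
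\end{abstract}

\section{Introduction}

In supervised learning, the peak of the double descent curve is usually placed where a model first interpolates its training data \cite{belkin}. This rule says little about autoencoders, since a narrow bottleneck prevents interpolation at every input dimension. Experiments give a mixed picture. Some find no double descent \cite{lupidi}, while others find one or several peaks in nonlinear autoencoders \cite{rahimi,njaradi}.

For denoising autoencoders (DAEs), a precise theory is available in the linear case. Building on \cite{sonthalia,kausik}, Ham, Fleissner and Ghoshdastidar \cite{ham} computed the test error of a two-layer linear DAE on low-rank data for $c=d/n>1$. They found a pole at $c=1$ even when the bottleneck rules out interpolation, and they showed that a skip connection reduces its coefficient by a factor of order $d$. They left the extension to nonlinear networks open. The closest nonlinear analysis, by Cui and Zdeborov\'a \cite{cui}, treats two-layer networks with tied weights on Gaussian mixtures and uses the non-rigorous replica method. The obstacle to a proof is that the training loss is non-convex in a number of variables proportional to $n$.

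Our approach separates the two halves of the network. A sufficiently flexible encoder can give each training point the code that suits the decoder best. The decoder then solves a low-dimensional problem that involves only clean data, and all the non-convexity stays in that problem. Each encoder unit is left with a convex task, namely to place its pre-activations in prescribed intervals. We call this \emph{latent interpolation}. To our knowledge, it gives the first rigorous exact test error for nonlinear DAEs with trained, untied weights when $d$ and $n$ are proportional. The paper makes four contributions.
\begin{enumerate}
\item In Section~\ref{sec:bottleneck}, we derive the test error for all $c$ above an explicit threshold $c_*\le1$. The decoder may have any depth, and the data may follow a compactly supported non-Gaussian law. The formula of \cite{ham} is recovered in the linear case.
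\item In the same section, we prove that strictly increasing activations give a two-sided divergence at $c=1$ without any need for interpolation. With ReLU units the formula extends below $c=1$, and this pole disappears.
\item In Section~\ref{sec:skip}, we solve the two-layer leaky ReLU DAE with a skip connection. Its pole has the same order as without the skip connection, unless the activation is linear.
\item In Section~\ref{sec:multi}, we find the low-noise test error of a ReLU DAE on clustered data for every $c>0$. A bottleneck of width $k$ produces $k$ separate peaks.
\end{enumerate}

\section{Setting}\label{sec:setting}

We first describe the data and the network. We then introduce the low-dimensional quantities in which the test error will be expressed.

\subsection{Training Setup}

Let $\UU\in\R^{d\times r}$ have orthonormal columns, and let $\xi_1,\dots,\xi_n$ be independent samples from a compactly supported law $\mu$ on $\R^r$. The clean and noisy training points are
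\[
x_i=\UU\xi_i,\qquad z_i=x_i+a_i,\qquad a_i\sim\mathcal N(0,\sigma^2\Id_d),
\]
with independent noise. The rank $r$ and the bottleneck width $k$ are fixed, while $n\to\infty$ and $d/n\to c\in(0,\infty)$. Dividing the data by $\sqrt n$ gives the scaling of \cite{ham}, with noise level $\eta^2=c\sigma^2$.

\paragraph{Network and Loss Function}
The network without skip connection is
\[
f_{\theta,\W}(z)=\UU\,\psi_\theta\big(\phi(\W z)\big),\qquad \W\in\R^{k\times d},\quad\theta\in\Theta.
\]
The activation $\phi$ acts entrywise, and $\psi_\theta:\R^k\to\R^r$ is the decoder. We write the output in the data subspace because a final linear layer trained with weight decay has its columns in the span of the targets. We allow a penalty $\Omega_\theta(u)\ge0$ on the decoder and the code, which may be zero. Set
\[
\ell_\theta(u,\xi)=\|\xi-\psi_\theta(u)\|^2+\Omega_\theta(u),\qquad
\mathcal L_n(\theta,\W)=\frac1n\sum_{i=1}^n\ell_\theta\big(\phi(\W z_i),\xi_i\big).
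\]
We study any global minimizer $(\hat\theta,\hat\W)$ of
\begin{equation}\label{eq:erm}
\mathcal L_n(\theta,\W)+\lambda\|\W\|_F^2 .
\end{equation}
A statement holds \emph{in the ridgeless limit} if, for every sufficiently small fixed $\lambda>0$, its probability tends to one as $n\to\infty$.

\paragraph{Test Error}
The test error $R$ is the mean of $\|x-f(z)\|^2$ over a fresh pair $(x,z)$, where $f$ is the trained network. Since the noise is Gaussian, $R=\mathcal R(\hat\theta,\hat\W\UU,\hat\W\hat\W^\top)$, where
\begin{equation}\label{eq:risk}
\mathcal R(\theta,\B,\Q)=\E\big\|\xi-\psi_\theta\big(\phi(\B\xi+\sigma\Q^{1/2}g)\big)\big\|^2,\qquad \xi\sim\mu,\quad g\sim\mathcal N(0,\Id_k).
\end{equation}

\subsection{Ideal Codes and Latent Interpolation}

Suppose that each data point could choose its code freely. The loss of a decoder would then be
\[
D(\theta)=\E\min_{u\in\phi(\R)^k}\ell_\theta(u,\xi).
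\]
Let $D_*=\min_\theta D(\theta)$, and let $\Theta_*$ be the set of minimizers. Neither depends on $d$, $n$ or the noise.

\begin{assumption}\textnormal{(Network Assumptions).}\label{ass}
\begin{enumerate}
\item Activation: $\phi$ is non-constant, non-decreasing and Lipschitz, and its range is closed.
\item Decoder: $\Theta$ is a compact metric space, and $\psi_\theta(u)$ and $\Omega_\theta(u)$ are jointly continuous. Uniformly in $\theta$, the quantity $\|\psi_\theta(u)\|^2+\Omega_\theta(u)$ is $O(1+\|u\|^2)$ and tends to infinity as $\|u\|\to\infty$ within $\phi(\R)^k$.
\item Ideal codes: for each $\theta\in\Theta_*$ and $\mu$-almost every $\xi$, the function $\ell_\theta(\cdot,\xi)$ has a unique minimizer $\pi^\theta(\xi)$ in $\phi(\R)^k$.
\end{enumerate}
\end{assumption}

\begin{remark}\textnormal{(Examples).}
The first condition covers the identity, ReLU, leaky ReLU and hard tanh. The third holds whenever $\mu$ has a density and the optimal decoders are injective. Indeed, $\xi\mapsto\|\xi\|^2-\min_u\ell_\theta(u,\xi)$ is convex, hence differentiable almost everywhere, and every optimal $u$ gives it the subgradient $2\psi_\theta(u)$. For such $\mu$, the assumption therefore covers leaky ReLU decoders of any fixed depth with non-decreasing widths, bounded biases and singular values in a compact subset of $(0,\infty)$. It also covers linear decoders with orthonormal columns and $\Omega=0$, for every $\mu$.
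\end{remark}

Fix $\theta\in\Theta_*$. Unit $j$ produces its ideal code exactly when its pre-activation lies in the closed interval
\[
I_j^\theta(\xi)=\{h\in\R:\phi(h)=\pi^\theta_j(\xi)\}.
\]
Let $y\sim\mathcal N(\xi,\sigma^2\Id_r)$ given $\xi$, and let $\zeta\sim\mathcal N(0,1)$ be independent of both. Define $\Delta_j(b,s)=\E\dist\big(b^\top y+s\zeta,I_j^\theta(\xi)\big)^2$, and consider the convex program in $r+1$ variables
\begin{equation}\label{eq:program}
N_j(\theta)=\min_{b\in\R^r,\ s\ge0}\Big\{\|b\|^2+\frac{s^2}{\sigma^2}\ :\ \sqrt{\Delta_j(b,s)}\le\sqrt c\,s\Big\}.
\end{equation}
Here $b$ stands for the weights of the unit inside the data subspace, and $s/\sigma$ for the norm of its remaining weights.

\begin{definition}\textnormal{(Latent Interpolation Threshold).}
Let $c_j(\theta)$ be the infimum of all $c>0$ for which \eqref{eq:program} is feasible. Set $c(\theta)=\max_jc_j(\theta)$ and $c_*=\sup_{\theta\in\Theta_*}c(\theta)$.
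\end{definition}

Taking $b=0$ and $s\to\infty$ shows that $c_*\le1$. For $c>c(\theta)$, each program has a unique solution $(b_j,s_j)$. Let $\rho_j(t)$ be the signed displacement from $b_j^\top y+t$ to the nearest point of $I_j^\theta(\xi)$. The units see the same training noise, so their weights are correlated. This correlation is described by the covariance matrix $\mat\Gamma$ that solves
\begin{equation}\label{eq:gamma}
\mat\Gamma_{jj}=s_j^2,\qquad c\,\mat\Gamma_{jl}=\E\big[\rho_j(\zeta_j)\rho_l(\zeta_l)\big],\qquad(\zeta_1,\dots,\zeta_k)\sim\mathcal N(0,\mat\Gamma),
\end{equation}
with the $\zeta_j$ independent of $(\xi,y)$. Lemma~\ref{lem:construct} shows that the solution exists and is unique. Finally, let $\B_\theta$ have rows $b_j^\top$, and set
\[
\Q_\theta=\B_\theta\B_\theta^\top+\sigma^{-2}\mat\Gamma,\qquad N(\theta)=\sum_{j=1}^kN_j(\theta)=\Tr\Q_\theta .
\]

\section{The Generalization Error of Nonlinear DAEs}\label{sec:main}

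We begin with the model without a skip connection, for which Assumption~\ref{ass} is in force. We then add a skip connection and compare the outcome with the linear theory.

\subsection{Effect of a Nonlinear Bottleneck}\label{sec:bottleneck}

\begin{theorem}\textnormal{(Test Error of Nonlinear DAEs).}\label{thm:main}
Let $c>c_*$, which includes every $c>1$. Then $N$ attains its minimum over $\Theta_*$. For every $\eps>0$, in the ridgeless limit, $|\mathcal L_n(\hat\theta,\hat\W)-D_*|\le\eps$ and there is a minimizer $\theta$ of $N$ over $\Theta_*$ such that
\[
\dist(\hat\theta,\theta)+\|\hat\W\UU-\B_\theta\|_F+\|\hat\W\hat\W^\top-\Q_\theta\|_F\le\eps
\]
and
\begin{equation}\label{eq:main}
\big|R-\mathcal R(\theta,\B_\theta,\Q_\theta)\big|\le\eps .
\end{equation}
Conversely, suppose that $c<c(\theta)$ for all $\theta\in\Theta_*$. Then for every $M$ there is $\delta>0$ such that, with probability tending to one, no network with $\|\W\|_F\le M$ has $\mathcal L_n\le D_*+\delta$.
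\end{theorem}

The proofs for this subsection are in Appendix~\ref{app:main}. If the optimal decoder is unique up to a relabeling of the units, the test error has a single deterministic limit and the two parts of the theorem meet at $c_*$. The theorem also gives the error under another test law on $\R^r$ or another test noise level, by changing $\mu$ or $\sigma$ in \eqref{eq:risk} alone.

\begin{corollary}\textnormal{(Strictly Increasing Activations).}\label{cor:strict}
Let $\phi$ be strictly increasing and $c>1$. Write $h=\phi^{-1}(\pi^\theta(\xi))$ and $\mat\Sigma=\E\,\xi\xi^\top$. Then
\[
\B_\theta=\E[h\xi^\top](\mat\Sigma+c\sigma^2\Id)^{-1},\qquad
\sigma^2\Q_\theta=\frac{\E[hh^\top]-\B_\theta(\mat\Sigma+c\sigma^2\Id)\B_\theta^\top}{c-1}.
\]
\end{corollary}

\begin{remark}\textnormal{(Bias and Variance Terms).}
At test time, the encoder returns a ridge regression estimate of the ideal pre-activation. What this regression misses was memorized through the training noise, and it comes back as Gaussian noise amplified by $(c-1)^{-1}$. In particular, the nonlinear part of the ideal code is paid for entirely in variance.
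\end{remark}

\begin{remark}\textnormal{(Comparison with \cite{ham}).}
Take the identity activation and linear decoders with orthonormal columns. Let $\beta_1>\dots>\beta_r$ be the eigenvalues of $\mat\Sigma$, and let $\eta^2=c\sigma^2$. The limit in \eqref{eq:main} becomes
\[
\sum_{j\le k}\frac{\beta_j}{(1+\beta_j/\eta^2)^2}+\sum_{j>k}\beta_j+\frac{\eta^2}{c-1}\sum_{j\le k}\frac{\beta_j}{\beta_j+\eta^2}.
\]
This is the formula of \cite{ham} for the global minimizer, written in our scaling.
\end{remark}

Corollary~\ref{cor:strict} describes only the right-hand side of $c=1$. The next result shows that this point is a peak.

\begin{theorem}\textnormal{(A Peak Without Interpolation).}\label{thm:peak}
Let $\phi$ be strictly increasing. Suppose that $\|\psi_\theta(\phi(h))\|\ge\kappa\|h\|-K$ for some constants $\kappa,K>0$ and all $\theta,h$. Suppose also that the zero encoder is not optimal, that is, $D_*<\min_\theta\E\,\ell_\theta(\phi(0),\xi)$.
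\begin{enumerate}
\item For each $c\ne1$ there is $M_c<\infty$ such that $R\le M_c$ in the ridgeless limit.
\item For each $M$ there is $\eps>0$ such that $R\ge M$ in the ridgeless limit whenever $|c-1|<\eps$.
\item For all $c$ and $\lambda$, the training loss is at least $D_*-o_P(1)$.
\end{enumerate}
\end{theorem}

If $\mu$ has a density, $k<r$ and the decoders are Lipschitz, then $D_*>0$. The network then never interpolates, and the position of its peak depends neither on $k$ nor on the size of the decoder. Flat pieces in the activation change this conclusion.

\begin{corollary}\textnormal{(ReLU Moves the Threshold).}\label{cor:relu}
Let $\phi$ be the ReLU, and let $p_j=\mu(\pi_j^\theta>0)$ be the probability that unit $j$ is active. Then
\[
p_j\le c_j(\theta)\le\frac{1+p_j}2 .
\]
If all these probabilities are bounded away from one over $\Theta_*$, then $c_*<1$ and the limiting test error is bounded near $c=1$.
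\end{corollary}

For example, a linear decoder with orthonormal columns $v_j$ has $\pi_j(\xi)=\max(v_j^\top\xi,0)$. If $\mu$ is symmetric about the origin, this gives $c_*\le3/4$.

\subsection{Including a Skip Connection}\label{sec:skip}

Let $\phi(h)=\max(h,\alpha h)$ be the leaky ReLU with slope $\alpha\in(0,1]$. We consider the network $f(z)=z+\V\phi(\W z)$ with an unconstrained decoder $\V\in\R^{d\times k}$. It is trained to a global minimum of
\begin{equation}\label{eq:skip}
\frac1n\sum_{i=1}^n\|x_i-f(z_i)\|^2+\lambda_n\big(\|\V\|_F^2+\|\W\|_F^2\big).
\end{equation}
The case $\alpha=1$ is the skip-connected architecture of \cite{ham}.

\begin{theorem}\textnormal{(Test Error with a Skip Connection).}\label{thm:skip}
Let $c>1$ and $\E\xi=0$, and let $\lambda_n>0$ tend to zero at any rate. Then, in probability,
\begin{equation}\label{eq:skiprisk}
\frac{R-d\sigma^2}{k\sigma^2}\ \longrightarrow\
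\frac{(1+\alpha)^2(1-4\alpha+\alpha^2)}{8\alpha^2}
+\frac{(1+\alpha^2)(1-\alpha)^2}{8\alpha^2}\cdot\frac{(1+\sqrt c)^2}{c-1}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:skip}. The term $d\sigma^2$ is the noise that the skip connection passes to the output. At $\alpha=1$ the limit equals $-1$, in agreement with \cite{ham}, where the pole has a coefficient of order $1/d$ in our scaling. For every $\alpha<1$ the coefficient has order one, as it does without a skip connection.

\paragraph{Why the Peak Returns}
With a skip connection, the trained branch predicts the noise. Its ideal codes, viewed as vectors $u\in\R^n$, are leading right singular vectors of the noise matrix. As explained in \cite{ham}, these vectors are weakly aligned with the small singular directions of the input, so a linear encoder fits them cheaply. A nonlinear encoder must fit $\phi^{-1}(u)$, which contains a multiple of the entrywise absolute value $|u|$. We show that $|u|$ spreads evenly over the singular directions, including those responsible for the pole.

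\section{Explaining Multiple Descents in ReLU DAEs}\label{sec:multi}

Corollary~\ref{cor:relu} assigns a different threshold to each unit, which suggests several peaks. Seeing them requires going below $c_*$, where Theorem~\ref{thm:main} gives no formula. We do this for clustered data at low noise.

\begin{definition}\textnormal{(Cluster Model).}
Let $\xi$ equal the basis vector $e_l\in\R^r$ with probability $p_l$, where $p_1>\dots>p_r>0$ and $k<r$. Let $\phi$ be the ReLU and $\Omega=0$. The decoder is $\psi_\V(u)=\V u$, trained over all $\V\in\R^{r\times k}$ with orthonormal columns. The weight decay in \eqref{eq:erm} is $\lambda\sigma^2$, for a fixed $\lambda>0$.
\end{definition}

\begin{theorem}\textnormal{(One Peak for Each Unit).}\label{thm:multi}
In the cluster model, let $c\in(0,\infty)$ and let $\sigma=\sigma_n>0$ tend to zero at any rate. Then, in probability,
\begin{equation}\label{eq:multi}
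\frac{R-\sum_{l>k}p_l}{\sigma^2}\ \longrightarrow\ F_\lambda(c):=\sum_{j=1}^k\frac{p_j}2\left(1+\frac{p_j+c+\lambda}{\sqrt{(p_j+c+\lambda)^2-4p_jc}}\right).
\end{equation}
As $\lambda\to0$,
\[
F_\lambda(c)\ \longrightarrow\ \sum_{j=1}^k\frac{p_j\max(p_j,c)}{|c-p_j|}\in(0,\infty].
\]
In particular, for small $\lambda$ the curve $F_\lambda$ has a local maximum near each of $p_1,\dots,p_k$.
\end{theorem}

The proof is in Appendix~\ref{app:multi}. It shows that training assigns one unit to each of the $k$ largest clusters. A unit can switch off on the other clusters at negligible cost, so it effectively sees only $np_j$ samples. Its variance peaks when this number equals $d$. The noise is isotropic and the training error stays near $\sum_{l>k}p_l>0$, so neither anisotropic noise nor interpolation is needed for multiple descents.

\section{Discussion}

\paragraph{Latent Interpolation \& Double Descent}
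The peak without interpolation found in \cite{ham} is an interpolation peak of the encoder, whose targets are the ideal codes. For the networks studied here, the useful comparison is between the $d$ weights of one unit and the constraints on that unit. A strictly increasing activation imposes $n$ equalities on every unit, so all thresholds coincide. A ReLU relaxes some equalities to inequalities, which lowers and separates the thresholds. This is one possible mechanism for the multiple descents reported in \cite{rahimi}, although those experiments use other architectures.

\paragraph{The Role of Skip Connections}
In the linear model, a skip connection reduces variance because it moves the targets of the encoder into well-conditioned directions. Theorem~\ref{thm:skip} shows that a fixed amount of nonlinearity, however small, brings the pole back. Variance reduction in the linear model should therefore be used with care as an explanation for noise prediction in nonlinear denoisers.

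\paragraph{Future Work \& Limitations}
Our results concern global minimizers, and we do not prove that gradient descent finds them. The bottleneck is the first layer, $k$ and $r$ are fixed, and each training point receives one draw of Gaussian noise. Unlike \cite{ham}, we assume independent samples, and Section~\ref{sec:bottleneck} sends $n\to\infty$ before $\lambda\to0$. Below $c_*$ we have an exact formula only for the cluster model. A general formula in that regime, and a version of Theorem~\ref{thm:skip} for deep decoders, remain open.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} reviews related work and the origin of our tools. Appendices~\ref{app:notation} and~\ref{app:background} fix notation and state the known results that we use. Appendices~\ref{app:main}, \ref{app:skip} and~\ref{app:multi} contain the proofs.

\section{Related Works}\label{app:related}

\paragraph{Generalization of Autoencoders}
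Exact results for linear denoisers appear in \cite{sonthalia,kausik,ham,ghane}. For nonlinear DAEs, \cite{cui} gives replica predictions and \cite{yan} proves upper bounds for data on manifolds. The model of \cite{cui} has full-rank data and a trainable skip strength, so it is not a special case of ours. A solvable nonlinear autoencoder for a reconstruction task is studied in \cite{mendes}.

\paragraph{Non-Convex Risk Minimization and Multiple Descents}
Rigorous analyses of non-convex losses in proportional asymptotics rely on conditions such as replicon stability \cite{vilucchio} or triviality of the landscape \cite{asgari}. We impose no condition on local minima, and instead use vanishing weight decay above the latent threshold. Several peaks are known in linear regression with designed features \cite{chen} and in random feature models \cite{dascoli}. In the latter, nonlinearity damps the peak at $d=n$. Theorem~\ref{thm:peak} shows that a trained bottleneck behaves differently.

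\paragraph{Techniques}
The freedom of first-layer pre-activations on linearly independent inputs is classical \cite{gori}, and minimizing $D$ is a version of fitting principal curves \cite{hastie}. Program~\eqref{eq:program} is of the type that describes perceptron capacity and maximum-margin classifiers \cite{gardner,deng}. Lemma~\ref{lem:necessary} is close to the Wasserstein bound on projections of Gaussian point clouds in \cite{mz}. We use message passing as a proof device, following \cite{donoho}. It was used in \cite{loureiro} to find correlations between several convex estimators.

\section{Notations}\label{app:notation}

We abbreviate ``with probability tending to one'' to w.h.p., and $o_P$, $O_P$ have their usual meanings. The matrices $\mat\Xi,\mat X,\A,\Z$ have columns $\xi_i,x_i,a_i,z_i$. The rows of $\W$ are $w_j^\top$, and the columns of $\V$ are $v_j$.

By rotational invariance, we take the columns of $\UU$ to be the first $r$ basis vectors. Let $y_i=\UU^\top z_i$. For $w=(b,w_\perp)\in\R^r\times\R^{d-r}$ we then have
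\[
w^\top z_i=b^\top y_i+\sigma(\mat Gw_\perp)_i,
\]
where $\mat G\in\R^{n\times(d-r)}$ is standard Gaussian and independent of all $(\xi_i,y_i)$. With $s=\sigma\|w_\perp\|$, the objective in \eqref{eq:program} equals $\|w\|^2$.

\section{Background on Gaussian Matrices}\label{app:background}

We use the Marchenko--Pastur law and the convergence of the extreme eigenvalues to its edges \cite{bai}. In particular, $\mat G$, $\A$ and $\Z$ have operator norms $O_P(\sqrt n)$. We also use concentration of measure \cite{meckes}: for $m<n$, a function of a uniformly random orthonormal $m$-frame in $\R^n$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-c_0nt^2}$. Here $c_0>0$ is absolute.

\begin{lemma}\textnormal{(Gordon's Inequality for Lipschitz Functions).}\label{lem:gordon}
Let $\mat G\in\R^{n\times m}$ and $g\in\R^n$ be standard Gaussian, and let $F:\R^n\to[0,\infty)$ be $1$-Lipschitz. With probability at least $1-e^{-t^2/2}$,
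\[
\min_{\|v\|=1}F(\mat Gv)\ge\E F(g)-\sqrt m-t .
\]
\end{lemma}
\begin{proof}
Let $g'\in\R^m$ be an independent standard Gaussian vector. Gordon's comparison theorem \cite{gordon} gives, for unit vectors $v,q$ and a deterministic shift $\chi$,
\[
\E\inf_{v,u}\max_q\big[q^\top\mat Gv+\chi(u,q)\big]\ge\E\inf_{v,u}\max_q\big[q^\top g+v^\top g'+\chi(u,q)\big].
\]
Take $\chi(u,q)=F(u)-q^\top u$, with $u\in\R^n$. Since $F(x)=\inf_u[F(u)+\|x-u\|]$, the left side is $\E\min_vF(\mat Gv)$ and the right side is $\E F(g)-\E\|g'\|$. The minimum is $1$-Lipschitz in $\mat G$, so Gaussian concentration completes the proof.
\end{proof}

The next statement is the special case of state evolution that we need \cite{jm,bmn,gb}. It follows from the matrix-valued version in \cite{gb} by conditioning on the $\omega_i$.

\begin{theorem}\textnormal{(State Evolution).}\label{thm:se}
Let $\mat M\in\R^{n\times m}$ have independent $\mathcal N(0,1/n)$ entries, with $m/n\to c$. Let $\omega_1,\dots,\omega_n$ be copies of a random variable $\omega$. For $j\le k$, let $v_j^0\sim\mathcal N(0,c^{-1}s_j^2\Id_m)$ with $s_j>0$. Suppose that all these objects are independent. Let $\rho_j(\cdot,\omega)$ be $1$-Lipschitz, and let $\rho_j(0,\omega)$ have finite moments of all orders.

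Define a centered Gaussian family $(\zeta_j^t)$, independent of $\omega$, as follows. The variable $\zeta_j^0$ has variance $s_j^2$ and is independent of all the others, and
\[
\E[\zeta_j^{t+1}\zeta_l^{t'+1}]=c^{-1}\E\big[\rho_j(\zeta_j^t,\omega)\rho_l(\zeta_l^{t'},\omega)\big].
\]
Let $\rho_j$ act on the $i$-th entry of a vector with parameter $\omega_i$, and iterate
\[
f_j^t=\mat Mv_j^t-\rho_j(f_j^{t-1}),\qquad
v_j^{t+1}=c^{-1}\big(\mat M^\top\rho_j(f_j^t)-\E[\rho_j'(\zeta_j^t,\omega)]\,v_j^t\big),
\]
starting from $f_j^0=\mat Mv_j^0$. Then, for fixed $t,t'$, both $\langle f_j^t,f_l^{t'}\rangle/n$ and $\langle v_j^t,v_l^{t'}\rangle/n$ converge in probability to $\E[\zeta_j^t\zeta_l^{t'}]$.
\end{theorem}

\section{Proofs for Section~\ref{sec:bottleneck}}\label{app:main}

Let $\ell_\theta^*(\xi)=\min_u\ell_\theta(u,\xi)$. By Assumption~\ref{ass}, all optimal codes for $\theta\in\Theta$ and $\xi\in\operatorname{supp}\mu$ lie in one compact set. Hence $\ell^*$ is continuous on $\Theta\times\operatorname{supp}\mu$, and $\dist(0,I_j^\theta(\xi))$ is bounded. The uniform law of large numbers gives, uniformly in $(\theta,\W)$,
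\begin{equation}\label{eq:ulln}
\mathcal L_n(\theta,\W)\ge\frac1n\sum_i\ell^*_\theta(\xi_i)=D(\theta)+o_P(1).
\end{equation}
Continuity and quadratic growth also give, for each $\theta\in\Theta_*$ and $\eps>0$, a constant $K_\eps$ such that
\begin{equation}\label{eq:growth}
\ell_\theta(\phi(h),\xi)\le\ell_\theta^*(\xi)+\eps+K_\eps\sum_j\dist\big(h_j,I_j^\theta(\xi)\big)^2 .
\end{equation}

A minimizer of a non-convex loss may fit a few samples very badly. We therefore measure the failure of latent interpolation by the truncated quantity
\[
\viol_j^\theta(w)=\frac1n\sum_{i=1}^n\min\big\{1,\dist\big(w^\top z_i,I_j^\theta(\xi_i)\big)\big\}.
\]

\subsection{Three Lemmas}

\begin{lemma}\textnormal{(Small Loss Forces Latent Interpolation).}\label{lem:stability}
Choose any number $\eps_\theta>0$ for each $\theta\in\Theta_*$. There are a finite set $\mathcal F\subset\Theta_*$ and $\delta>0$, both independent of $c$, such that the following holds w.h.p. For every $(\theta',\W)$ with $\mathcal L_n(\theta',\W)\le D_*+\delta$, some $\theta\in\mathcal F$ satisfies $\dist(\theta',\theta)\le\eps_\theta$ and $\viol_j^\theta(w_j)\le\eps_\theta$ for all $j$.
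\end{lemma}
\begin{proof}
Fix $\theta\in\Theta_*$. Call $h\in\R^k$ \emph{far} for $\xi$ if $\dist(h_j,I_j^\theta(\xi))\ge\eps_\theta/3$ for some $j$. Define
\[
\gamma_m(\xi)=\inf\big\{\ell_{\theta'}(\phi(h),\xi)-\ell^*_{\theta'}(\xi):\ \dist(\theta',\theta)\le1/m,\ h\text{ far for }\xi\big\}.
\]
This sequence is non-decreasing in $m$. We claim that it is eventually positive whenever the ideal code of $\xi$ is unique. Otherwise, there are $\theta_m\to\theta$ and far points $h^m$ whose excess loss tends to zero. The codes $\phi(h^m)$ are bounded, and each of their limit points minimizes $\ell_\theta(\cdot,\xi)$. Thus $\phi(h^m)\to\pi^\theta(\xi)$. Since $\phi$ is monotone, this forces $\dist(h_j^m,I_j^\theta(\xi))\to0$ for all $j$, a contradiction.

We can therefore choose $m>1/\eps_\theta$ and $\gamma_\theta>0$ with $\mu(\gamma_m<\gamma_\theta)<\eps_\theta/3$. Let $O_\theta$ be the open ball of radius $1/m$ around $\theta$. Finitely many of these balls, with centers forming $\mathcal F$, cover $\Theta_*$. Choose $\delta$ so small that they cover $\{D\le D_*+2\delta\}$ and that $2\delta/\gamma_\theta\le\eps_\theta/3$ for all $\theta\in\mathcal F$.

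By \eqref{eq:ulln}, w.h.p.\ every pair with $\mathcal L_n(\theta',\W)\le D_*+\delta$ has $\theta'\in O_\theta$ for some $\theta\in\mathcal F$, and its average excess over $\ell^*_{\theta'}(\xi_i)$ is at most $2\delta$. Also w.h.p., the fraction of samples with $\gamma_m(\xi_i)<\gamma_\theta$ is below $\eps_\theta/3$. Each other sample for which $\W z_i$ is far has excess at least $\gamma_\theta$, so these samples form a fraction at most $\eps_\theta/3$. Each remaining sample contributes at most $\eps_\theta/3$ to the sum defining $\viol_j^\theta$.
\end{proof}

\begin{lemma}\textnormal{(The Cost of Latent Interpolation).}\label{lem:necessary}
Fix $\theta\in\Theta_*$, $j$, $M$ and $\eps>0$. There is $\delta>0$, independent of $c$, such that w.h.p.\ every $w$ with $\|w\|\le M$ and $\viol_j^\theta(w)\le\delta$ satisfies
\[
\sqrt{\Delta_j(b,s)}\le\sqrt c\,s+\eps .
\]
If $c>c_j(\theta)$, then for a smaller $\delta$, which may depend on $c$, every such $w$ also satisfies $\|w\|^2\ge N_j(\theta)-\eps$.
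\end{lemma}
\begin{proof}
Let $\Delta_j^K$ be defined like $\Delta_j$, with the distance truncated at $K\ge1$. By Dini's theorem, we can choose $K$ so that $(\Delta_j^K)^{1/2}\ge\Delta_j^{1/2}-\eps/3$ on the compact set $\{\|b\|^2+s^2/\sigma^2\le M^2\}$. For fixed $(b,s)$, put
\[
F_{b,s}(x)=\Big(\frac1n\sum_i\min\big\{K,\dist\big(b^\top y_i+sx_i,I_j^\theta(\xi_i)\big)\big\}^2\Big)^{1/2}.
\]
This function is $(s/\sqrt n)$-Lipschitz and independent of $\mat G$. Lemma~\ref{lem:gordon} with $t=n^{1/4}$ and the law of large numbers yield
\[
\min_{\|v\|=1}F_{b,s}(\mat Gv)\ge\sqrt{\Delta_j^K(b,s)}-\sqrt c\,s-o_P(1).
\]
Both sides are $O_P(1)$-Lipschitz in $(b,s)$, so a finite net makes the bound uniform on the compact set. For the direction $v$ of $w_\perp$, we have $F_{b,s}(\mat Gv)^2\le K^2\viol_j^\theta(w)$. The first claim follows with $\delta=(\eps/3K)^2$.

The relaxed constraint sets are compact, and they decrease to a subset of the feasible set of \eqref{eq:program} as the slack tends to zero. This gives the second claim.
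\end{proof}

\begin{lemma}\textnormal{(An Encoder That Attains This Cost).}\label{lem:construct}
Let $\theta\in\Theta_*$ and $c>c(\theta)$. Then \eqref{eq:gamma} has a unique solution. There are random matrices $\W^\circ$ with $\W^\circ\UU=\B_\theta$ such that, in probability,
\[
\W^\circ\W^{\circ\top}\to\Q_\theta,\qquad\viol_j^\theta(w_j^\circ)\to0,\qquad\mathcal L_n(\theta,\W^\circ)\to D_* .
\]
\end{lemma}
\begin{proof}
Suppose first that $s_j=0$. Then $b_j^\top y\in I_j^\theta(\xi)$ almost surely. Since $I_j^\theta(\xi)\ne\R$ and $y$ is Gaussian given $\xi$, this forces $b_j=0$. For such a unit we take $w_j^\circ=0$, and the corresponding row of $\mat\Gamma$ vanishes. We may now assume that all $s_j$ are positive.

\textit{Step 1: a strict inequality.}
The constraint in \eqref{eq:program} is active, since otherwise we could shrink $(b_j,s_j)$. Therefore
\begin{equation}\label{eq:active}
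\E\rho_j(s_j\zeta)^2=\Delta_j(b_j,s_j)=cs_j^2 .
\end{equation}
Almost everywhere, $\rho_j'$ takes values in $\{-1,0\}$. Put $q_j=-\E\rho_j'(s_j\zeta)$. Gaussian integration by parts gives $\partial_s\Delta_j=-2\E[\zeta\rho_j(s_j\zeta)]=2s_jq_j$ at the solution. As $c>c_j(\theta)$, the program is strictly feasible and has a Lagrange multiplier $\varkappa\ge0$. Stationarity in $s$ reads
\[
\frac{2s_j}{\sigma^2}+\varkappa\,\frac{q_j-c}{\sqrt c}=0 .
\]
It follows that $q_j<c$.

\textit{Step 2: contraction.}
Let $T_{jl}(x)=c^{-1}\E[\rho_j(\zeta')\rho_l(\zeta'')]$, where $(\zeta',\zeta'')$ is centered Gaussian with variances $s_j^2,s_l^2$ and covariance $x$. By \eqref{eq:active} and the Cauchy--Schwarz inequality, $T_{jl}$ maps $[-s_js_l,s_js_l]$ into itself. Gaussian integration by parts gives
\[
0\le T_{jl}'(x)=c^{-1}\E[\rho_j'(\zeta')\rho_l'(\zeta'')]\le q_j/c<1 .
\]
Hence $T_{jl}$ has a unique fixed point $\mat\Gamma_{jl}$, which attracts every orbit. By \eqref{eq:active}, $\mat\Gamma_{jj}=s_j^2$.

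\textit{Step 3: construction.}
Apply Theorem~\ref{thm:se} with $\mat M=\mat G/\sqrt n$ and $\omega_i=(\xi_i,y_i)$. By \eqref{eq:active}, $\zeta_j^t$ has variance $s_j^2$ for every $t$. Step 2 then shows that, as $t\to\infty$,
\[
\E[\zeta_j^t\zeta_l^t]\to\mat\Gamma_{jl},\qquad\E[\zeta_j^t\zeta_j^{t-1}]\to s_j^2 .
\]
In particular, $\mat\Gamma$ is positive semi-definite and is the unique solution of \eqref{eq:gamma}. Set $w_j^t=\big(b_j,v_j^t/(\sigma\sqrt n)\big)$. Then
\[
w_j^{t\top}z_i=\big[b_j^\top y_i+f_{j,i}^{t-1}+\rho_j(f_{j,i}^{t-1})\big]+f_{j,i}^t-f_{j,i}^{t-1},
\]
and the bracket lies in $I_j^\theta(\xi_i)$. The mean squared distance to the intervals is thus at most $\|f_j^t-f_j^{t-1}\|^2/n$. This converges in probability to $\E(\zeta_j^t-\zeta_j^{t-1})^2$, which tends to zero with $t$. Moreover, $\langle w_j^t,w_l^t\rangle\to b_j^\top b_l+\sigma^{-2}\E[\zeta_j^t\zeta_l^t]$. Take $w_j^\circ=w_j^{t_n}$ with $t_n\to\infty$ slowly enough. The first two claims follow, and the third follows from \eqref{eq:ulln} and \eqref{eq:growth}.
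\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $N_*=\inf_{\Theta_*}N$, which is finite. For each $\theta\in\Theta_*$, comparison with Lemma~\ref{lem:construct} bounds the minimum of \eqref{eq:erm} by $D_*+\lambda N(\theta)+o_P(1)$. Together with \eqref{eq:ulln}, this gives, for fixed $\lambda$,
\begin{equation}\label{eq:upper}
\|\hat\W\|_F^2\le N_*+o_P(1),\qquad D_*-o_P(1)\le\mathcal L_n(\hat\theta,\hat\W)\le D_*+\lambda N_*+o_P(1).
\end{equation}

Fix $\eps>0$ and $M^2=N_*+1$. For $\theta\in\Theta_*$, put $\eps'_\theta=\eps$ if $N(\theta)=N_*$, and $\eps_\theta'=(N(\theta)-N_*)/(2k)$ otherwise. By Lemma~\ref{lem:necessary}, there is $\eps_\theta\in(0,\eps]$ such that w.h.p., for all $j$ and $w$,
\begin{equation}\label{eq:lower}
\|w\|\le M\ \text{ and }\ \viol_j^\theta(w)\le2\eps_\theta\quad\Longrightarrow\quad\|w\|^2\ge N_j(\theta)-\eps'_\theta .
\end{equation}
Take $\mathcal F$ and $\delta$ from Lemma~\ref{lem:stability}, and let $\lambda<\delta/M^2$. By \eqref{eq:upper}, w.h.p.\ some $\theta\in\mathcal F$ satisfies $\dist(\hat\theta,\theta)\le\eps$ and $\viol_j^\theta(\hat w_j)\le\eps_\theta$ for all $j$.

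If $N(\theta)>N_*$, then \eqref{eq:lower} gives $\|\hat\W\|_F^2\ge(N(\theta)+N_*)/2$. Since $\mathcal F$ is finite, \eqref{eq:upper} excludes this w.h.p. Hence $N(\theta)=N_*$, and in particular the infimum is attained.

Let $\W^\circ$ be the encoder of Lemma~\ref{lem:construct} for this $\theta$. That lemma holds for all elements of the finite set $\mathcal F$ at once. The distance to an interval is convex, so w.h.p.
\[
\viol_j^\theta\big(\tfrac12(\hat w_j+w_j^\circ)\big)\le\viol_j^\theta(\hat w_j)+\viol_j^\theta(w_j^\circ)\le2\eps_\theta .
\]
Thus \eqref{eq:lower} applies to these midpoints, and the parallelogram law gives
\[
\|\hat\W-\W^\circ\|_F^2=2\|\hat\W\|_F^2+2\|\W^\circ\|_F^2-4\big\|\tfrac12(\hat\W+\W^\circ)\big\|_F^2\le4k\eps+o_P(1).
\]
As $\eps$ was arbitrary, the claims about $\hat\theta$, $\hat\W\UU$ and $\hat\W\hat\W^\top$ follow. By dominated convergence, $\mathcal R$ is continuous, hence uniformly continuous on compact sets. This proves \eqref{eq:main}.

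For the converse, each $\theta\in\Theta_*$ has a unit $j$ whose program is infeasible. The continuous function $\Delta_j^{1/2}-\sqrt c\,s$ then has a positive minimum on $\{\|b\|^2+s^2/\sigma^2\le M^2,\ s\ge0\}$. By Lemma~\ref{lem:necessary}, there is $\eps_\theta>0$ such that w.h.p.\ no $w$ with $\|w\|\le M$ has $\viol_j^\theta(w)\le\eps_\theta$. Lemma~\ref{lem:stability} now supplies $\delta$. \hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:strict} and~\ref{cor:relu}}

If $\phi$ is strictly increasing, then $I_j^\theta(\xi)=\{h_j\}$ and
\begin{equation}\label{eq:singleton}
\Delta_j(b,s)=\E(h_j-b^\top\xi)^2+\sigma^2\|b\|^2+s^2 .
\end{equation}
Eliminating $s$ from \eqref{eq:program} leaves the objective $[\E(h_j-b^\top\xi)^2+c\sigma^2\|b\|^2]/(\sigma^2(c-1))$. Its minimizer gives $\B_\theta$. Since $\rho_j(t)=h_j-b_j^\top y-t$, equation \eqref{eq:gamma} becomes
\[
(c-1)\mat\Gamma=\E(h-\B_\theta y)(h-\B_\theta y)^\top .
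\]
Substituting $\E[h\xi^\top]=\B_\theta(\mat\Sigma+c\sigma^2\Id)$ gives the formula for $\Q_\theta$.

For the ReLU, $I_j^\theta(\xi)$ is a single point with probability $p_j$ and equals $(-\infty,0]$ otherwise. Hence $\Delta_j(b,s)\ge p_js^2$, and $s=0$ is infeasible when $p_j>0$. This gives the lower bound. The upper bound follows from $\Delta_j(0,s)/s^2\to p_j+(1-p_j)/2$ as $s\to\infty$. Finally, $N_*$ is non-increasing in $c$ and $\mathcal R(\theta,\B_\theta,\Q_\theta)=O(1+N(\theta))$. So the limiting error is bounded near $c=1$ when $c_*<1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:peak}}

The third claim is \eqref{eq:ulln}. By \eqref{eq:risk} and the growth conditions, there are constants $K_1,K_2>0$, independent of $c$, with
\[
K_1\|\hat\W\|_F^2-K_2\le R\le K_2(1+\|\hat\W\|_F^2).
\]
It therefore suffices to prove the first two claims with $\|\hat\W\|_F$ in place of $R$.

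\textit{Boundedness.}
For $c>1$ this is \eqref{eq:upper}. For $c<1$, comparison with $\W=0$ bounds $\mathcal L_n(\hat\theta,\hat\W)$ by a constant. The growth condition then bounds $\|\hat\W\Z\|_F^2/n$. On the orthogonal complement of the row space of $\mat X$, the matrix $\Z$ agrees with $\A$. Hence the least eigenvalue of $\Z\Z^\top/n$ is at least $\sigma^2(1-\sqrt c)^2-o_P(1)$, which bounds $\|\hat\W\|_F$.

\textit{Divergence.}
Fix $M$. The zero encoder is not optimal, so each $\theta\in\Theta_*$ has a unit $j$ with $\E h_j^2>0$. By \eqref{eq:singleton}, $\Delta_j(b,s)\ge\beta_\theta+s^2$ for some $\beta_\theta>0$. Put
\[
\eps_\theta'=\tfrac13\min_{0\le s\le\sigma M}\big(\sqrt{\beta_\theta+s^2}-s\big)>0 .
\]
Let $\eps_\theta$ be the tolerance given by the first part of Lemma~\ref{lem:necessary} for the slack $\eps_\theta'$. Take $\mathcal F$ and $\delta$ from Lemma~\ref{lem:stability}. None of these choices depends on $c$. Suppose that $(\sqrt c-1)\sigma M\le\min_{\mathcal F}\eps'_\theta$. Then the two lemmas show that w.h.p.\ every network with $\mathcal L_n\le D_*+\delta$ has $\|\W\|_F>M$.

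It remains to show that the minimizer has such a small loss. Let $|c-1|<\eps$, and fix one $\theta\in\Theta_*$. Fit its ideal pre-activations by least squares, using only the first $\lfloor(1-2\eps)n\rfloor$ columns of $\mat G$. These columns span a uniformly random subspace that is independent of the targets. The mean squared residual therefore tends to $2\eps\,\E\|h\|^2$. The squared norm of the weights is w.h.p.\ at most a constant $K'_\eps$. By \eqref{eq:growth}, for small enough $\eps$ this network has loss at most $D_*+\delta/2$ w.h.p. For $\lambda<\delta/(2K'_\eps)$, comparison with it gives $\mathcal L_n(\hat\theta,\hat\W)\le D_*+\delta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:skip}}\label{app:skip}

Write $\phi^{-1}(u)=\kappa_1u-\kappa_2|u|$, and set
\[
\kappa_1=\frac{1+\alpha}{2\alpha},\qquad\kappa_2=\frac{1-\alpha}{2\alpha},\qquad
\tau=\sigma^2(1+\sqrt c)^2,\qquad\nu=\frac{\kappa_1^2}\tau+\frac{\kappa_2^2}{\sigma^2(c-1)} .
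\]
The largest eigenvalue of $\A^\top\A/n$ tends to $\tau$, and the smallest has a positive limit. The normalized trace of its inverse tends to $1/(\sigma^2(c-1))$. The last $d-r$ rows of $\Z$ are pure noise, so the least singular value of $\Z$ has order $\sqrt n$. Thus every code vector $u\in\R^n$ is realized by a unit, and the weights of least norm that realize it are
\[
w(u)=\Z(\Z^\top\Z)^{-1}\phi^{-1}(u).
\]

\begin{lemma}\textnormal{(Encoding Leading Noise Directions).}\label{lem:spread}
Let $m=o(n)$ be deterministic, and let $E$ be the span of the top $m$ right singular vectors of $\A$. For each $M$, uniformly over $u\in E$ with $\|u\|\le M\sqrt n$,
\[
\UU^\top w(u)=o_P(1),\qquad\|w(u)\|^2=\nu\frac{\|u\|^2}n+o_P(1),\qquad
\frac{\langle\phi^{-1}(u),u\rangle}n=\kappa_1\frac{\|u\|^2}n+o_P(1).
\]
The same conclusions hold for vectors within $o_P(\sqrt n)$ of this set.
\end{lemma}
\begin{proof}
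Condition on $\mat\Xi$ and on the eigenvalues of $\A^\top\A$. The eigenvectors then form a Haar orthogonal matrix. Parametrize $u$ by its coordinates in the top $m$ eigenvectors. After normalization, each quantity below is $O(1)$-Lipschitz in these coordinates. For fixed coordinates, it deviates from its mean by any given amount with probability exponentially small in $n$, by Appendix~\ref{app:background}. Nets of any fixed precision have $e^{O(m)}=e^{o(n)}$ points, so each estimate holds uniformly.

First, use the randomness of the top $m$ eigenvectors. For $u,u'$ in the ball of $E$, the quantities $\langle u',|u|\rangle$ and $\mat\Xi u$ have mean zero by sign symmetry. The mean of $\mat\Xi|u|$ is $\E|u_1|\sum_i\xi_i$, which is $o_P(n)$ because $\E\xi=0$. All three quantities are therefore $o_P(n)$. Let $\mat P_E$ be the projector onto $E$, and let $h=\phi^{-1}(u)$. We obtain
\[
\mat P_Eh=\kappa_1u+o_P(\sqrt n),\qquad(\Id-\mat P_E)h=-\kappa_2|u|+o_P(\sqrt n).
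\]

Second, condition on the top $m$ eigenvectors. Their eigenvalues in $\A^\top\A/n$ are $\tau+o_P(1)$, and the other eigenvectors form a uniformly random basis of $E^\perp$. Let $p,q$ range over the vectors $h$ and the rows of $\mat\Xi$. Concentration on the sphere and polarization give
\[
p^\top(\A^\top\A)^{-1}q=\frac{p^\top\mat P_Eq}{n\tau}+\frac{p^\top(\Id-\mat P_E)q}{n\sigma^2(c-1)}+o_P(1).
\]
Hence $\gamma=(\A^\top\A)^{-1}h$ satisfies $\|\A\gamma\|^2=\nu\|u\|^2/n+o_P(1)$ and $\mat X\gamma=o_P(1)$.

Third, condition on $\A^\top\A$. The vector $\A\gamma$ is then uniform on a sphere of bounded radius in $\R^d$, so $\UU^\top\A\gamma=o_P(1)$. Combining these estimates,
\[
\Z^\top\Z\gamma=h+\mat X^\top\A\gamma+\Z^\top\mat X\gamma=h+o_P(\sqrt n).
\]
Therefore $w(u)=\Z\gamma+o_P(1)=\A\gamma+o_P(1)$, and the three claims follow. The extension to nearby vectors holds because $w$ is $O_P(n^{-1/2})$-Lipschitz.
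\end{proof}

\textit{A competitor.}
Write $\mat\Phi=\phi(\W\Z)$. The unpenalized loss in \eqref{eq:skip} is $\|\A+\V\mat\Phi\|_F^2/n$. Let $t=\sqrt{\tau/\nu}$. Choose the rows of $\mat\Phi$ to be the top $k$ right singular vectors of $\A$, scaled to have squared norm $nt$, and choose $\V=-\A\mat\Phi^\top/(nt)$. By the Eckart--Young theorem, this minimizes the unpenalized loss exactly. By Lemma~\ref{lem:spread}, its least-norm encoder gives
\[
\|\V\|_F^2+\|\W\|_F^2=k(\tau/t+\nu t)+o_P(1)=2k\sqrt{\tau\nu}+o_P(1).
\]
The minimizer $(\hat\V,\hat\W)$ therefore has at most this total squared norm, and its loss is within $o_P(1)$ of the minimum.

\textit{The codes of the minimizer.}
Let $u_j^\top$ be the rows of $\hat{\mat\Phi}=\phi(\hat\W\Z)$, and let $\mat P$ project onto a $k$-dimensional subspace containing the $u_j$. Then
\[
\|\A+\hat\V\hat{\mat\Phi}\|_F^2=\|\A\|_F^2-\|\A\mat P\|_F^2+\|\A\mat P+\hat\V\hat{\mat\Phi}\|_F^2 .
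\]
Near-optimality implies that the $k$ nonzero singular values of $\A\mat P/\sqrt n$ tend to $\sqrt\tau$ and that $\|\A\mat P+\hat\V\hat{\mat\Phi}\|_F=o_P(\sqrt n)$. For fixed $\eps>0$, the $\lceil\eps n\rceil$-th eigenvalue of $\A^\top\A/n$ has a limit below $\tau$. Hence each $u_j$ is within $o_P(\sqrt n)$ of the span of the top $\lceil\eps n\rceil$ eigenvectors. Letting $\eps\to0$ slowly gives a deterministic $m=o(n)$ for which Lemma~\ref{lem:spread} applies to every $u_j$. Weight decay forces $\hat w_j=w(u_j)$.

\textit{The scale of the codes.}
Put $\mat K=\hat{\mat\Phi}\hat{\mat\Phi}^\top/n$. The previous step gives $\mat K^{1/2}\hat\V^\top\hat\V\mat K^{1/2}=\tau\Id+o_P(1)$. Since $\hat\V$ and $\mat K$ are $O_P(1)$, so is $\mat K^{-1}$, and
\[
\hat\V^\top\hat\V=\tau\mat K^{-1}+o_P(1),\qquad\hat\V=-\tfrac1n\A\hat{\mat\Phi}^\top\mat K^{-1}+o_P(1).
\]
The total squared norm is therefore $\Tr(\tau\mat K^{-1}+\nu\mat K)+o_P(1)$. We have $\tau/x+\nu x\ge2\sqrt{\tau\nu}$, with equality only at $x=t$. Comparison with the competitor thus forces $\mat K\to t\Id$. Using Lemma~\ref{lem:spread} and $\A^\top\hat w_j=\phi^{-1}(u_j)+o_P(\sqrt n)$, we conclude that, in probability,
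\[
\hat\V^\top\hat\V\to\frac\tau t\Id,\qquad\hat\W\UU\to0,\qquad\|\hat w_j\|^2\to\nu t,\qquad\hat v_j^\top\hat w_j\to-\kappa_1 .
\]

\textit{The test error.}
For a fresh pair, $x-f(z)=-a-\hat\V\phi(\hat\W z)$. Gaussian integration by parts gives
\[
R=d\sigma^2+2\sigma^2\sum_j\hat v_j^\top\hat w_j\,\E\phi'(\hat w_j^\top z)+\E\|\hat\V\phi(\hat\W z)\|^2 .
\]
Each $\hat w_j^\top z$ is asymptotically $\mathcal N(0,\sigma^2\nu t)$, with convergence of second moments. Hence $\E\phi'\to(1+\alpha)/2$ and $\E\phi^2\to\sigma^2\nu t(1+\alpha^2)/2$, so that
\[
\frac{R-d\sigma^2}{k\sigma^2}\to-(1+\alpha)\kappa_1+\frac{1+\alpha^2}2\,\tau\nu .
\]
Substituting $\tau\nu=\kappa_1^2+\kappa_2^2(1+\sqrt c)^2/(c-1)$ gives \eqref{eq:skiprisk}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Let $C_l=\{i:\xi_i=e_l\}$, $\hat p_l=|C_l|/n$ and $g_i=a_i/\sigma$. We condition on the clusters, and may assume that the $\hat p_l$ are ordered like the $p_l$. Since $\V$ has orthonormal columns, shifting and rescaling the objective gives
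\[
J(\V,\W):=\frac{\mathcal L_n-\sum_{l>k}\hat p_l}{\sigma^2}+\lambda\|\W\|_F^2
=\frac{\mathcal E_{\hat p}(\V)}{\sigma^2}+\sum_{j=1}^k\Big(\frac1n\sum_{l=1}^r\|t_{jl}\|^2+\lambda\|w_j\|^2\Big),
\]
where
\[
\mathcal E_{p}(\V)=\sum_{l\le k}p_l-\sum_{l\le r}p_l\|\V^\top e_l\|^2,\qquad
t_{jl}=\big(T_{jl}(w_j^\top g_i)\big)_{i\in C_l},\qquad
T_{jl}(x)=\frac{\phi(w_j^\top e_l+\sigma x)-\V_{lj}}\sigma .
\]
Each $T_{jl}$ is $1$-Lipschitz. Put $\beta(\V)=\sum_{l>k}\|\V^\top e_l\|^2=\sum_{l\le k}(1-\|\V^\top e_l\|^2)$. Then
\begin{equation}\label{eq:leak}
(p_k-p_{k+1})\beta(\V)\le\mathcal E_p(\V)\le\beta(\V),
\end{equation}
and the same holds for $\hat p$.

\textit{Step 1: a ridge problem for each cluster.}
Let $\mat G_j$ have rows $g_i^\top$ for $i\in C_j$, and let $\mat S_j=\mat G_j^\top\mat G_j/n+\lambda\Id$. The minimum of $w^\top\mat S_jw$ subject to $w^\top e_j=1$, and its minimizer, are
\[
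J_j=\frac1{e_j^\top\mat S_j^{-1}e_j},\qquad w_j^\circ=J_j\mat S_j^{-1}e_j .
\]
By rotational invariance and the Marchenko--Pastur law, $e_j^\top\mat S_j^{-1}e_j$ converges to the positive solution $m(\lambda)$ of $1/m=\lambda+p_j/(1+cm)$. Likewise, $e_j^\top\mat S_j^{-2}e_j\to-m'(\lambda)$. Solving the quadratic equation gives
\[
\frac1{m(\lambda)}=\tfrac12\Big(\lambda+p_j-c+\sqrt{(p_j+c+\lambda)^2-4p_jc}\Big).
\]
Since $\|w_j^\circ\|^2\to(1/m)'(\lambda)$, we obtain
\begin{equation}\label{eq:ridge}
\sum_{j\le k}p_j\|w_j^\circ\|^2\to F_\lambda(c).
\end{equation}
The vector $w_j^\circ$ depends on $\mat G_j$ only through $\mat G_j^\top\mat G_j$. The residual $\varrho_j=\mat G_jw_j^\circ$ therefore has a uniformly random direction, and its norm is $O_P(\sqrt n)$. In particular, its entries sum to $o_P(n)$, and every set of $o_P(n)$ entries has squared norm $o_P(n)$.

\textit{Step 2: an upper bound.}
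Take $\V=(e_1,\dots,e_k)$ and $w_j=w_j^\circ-\delta\sum_{l\le r,\,l\ne j}e_l$, with $\delta=\sqrt\sigma+n^{-1/4}$. On its own cluster, unit $j$ has $|T_{jj}(x)|\le|x|$. So $\|t_{jj}\|^2/n+\lambda\|w_j\|^2\le w_j^\top\mat S_jw_j=J_j+o_P(1)$.

For $l\ne j$, rotational invariance gives $e_l^\top w_j^\circ=O_P(n^{-1/2})$. Hence w.h.p.\ $0\le T_{jl}(x)\le\max(x-\delta/(2\sigma),0)$. Since $w_j$ is independent of the noise in $C_l$ and $\delta/\sigma\to\infty$, we get $\|t_{jl}\|^2=o_P(n)$. Thus
\begin{equation}\label{eq:Jupper}
J(\hat\V,\hat\W)\le\sum_{j\le k}J_j+o_P(1)=O_P(1).
\end{equation}

\textit{Step 3: the units specialize.}
From now on, $T_{jl}$ and $t_{jl}$ refer to the minimizer. By \eqref{eq:leak} and \eqref{eq:Jupper}, we have $\hat\W=O_P(1)$, $\beta(\hat\V)=O_P(\sigma^2)$ and $\|t_{jl}\|=O_P(\sqrt n)$. For $i\in C_l$, we have $|T_{jl}(0)|\le|t_{jl,i}|+|\hat w_j^\top g_i|$. Averaging over $C_l$ gives $T_{jl}(0)=O_P(1)$, that is,
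\[
\hat\V_{lj}=\phi(\hat w_j^\top e_l)+O_P(\sigma).
\]
So $\hat\V$ approaches the set of non-negative matrices with orthonormal columns whose last $r-k$ rows vanish. The top block of such a matrix is a permutation matrix. After relabeling the units, $\hat\V\to(e_1,\dots,e_k)$ and $\hat w_j^\top e_j\to1$. With $b_j=T_{jj}(0)=O_P(1)$, w.h.p.
\begin{equation}\label{eq:own}
T_{jj}(x)=\max\big(b_j+x,\,-\hat\V_{jj}/\sigma\big).
\end{equation}

\textit{Step 4: a matching lower bound.}
By \eqref{eq:own}, $t_{jj}$ agrees with $b_j\mathbf 1+\mat G_j\hat w_j$ except where $|\hat w_j^\top g_i|\ge1/(2\sigma)$. There are only $O_P(\sigma^2n)=o_P(n)$ such entries, and both vectors have norm $O_P(\sqrt n)$. The properties of $\varrho_j$ from Step 1 and the Cauchy--Schwarz inequality give
\[
\tfrac1n\varrho_j^\top t_{jj}+\lambda w_j^{\circ\top}\hat w_j=w_j^{\circ\top}\mat S_j\hat w_j+o_P(1)=J_j\,e_j^\top\hat w_j+o_P(1)=J_j+o_P(1).
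\]
Since $\|\varrho_j\|^2/n+\lambda\|w_j^\circ\|^2=J_j$, expanding the squares yields
\[
\tfrac1n\|t_{jj}\|^2+\lambda\|\hat w_j\|^2=J_j+\tfrac1n\|t_{jj}-\varrho_j\|^2+\lambda\|\hat w_j-w_j^\circ\|^2+o_P(1).
\]
Sum over $j$ and compare with \eqref{eq:Jupper}. Every remaining non-negative term must vanish, so
\begin{equation}\label{eq:vanish}
\beta(\hat\V)=o_P(\sigma^2),\quad\|\hat w_j-w_j^\circ\|=o_P(1),\quad\|t_{jj}-\varrho_j\|^2=o_P(n),\quad\|t_{jl}\|^2=o_P(n)\ \ (l\ne j).
\end{equation}
Outside the exceptional entries, $t_{jj}-\varrho_j$ equals $b_j\mathbf 1+\mat G_j(\hat w_j-w_j^\circ)$. Hence $b_j=o_P(1)$.

\textit{Step 5: the test error.}
With $\zeta\sim\mathcal N(0,1)$,
\[
\frac{R-\sum_{l>k}p_l}{\sigma^2}=\frac{\mathcal E_p(\hat\V)}{\sigma^2}+\sum_{j\le k}\sum_{l\le r}p_l\,\E_\zeta\,T_{jl}(\|\hat w_j\|\zeta)^2 .
\]
The first term is $o_P(1)$ by \eqref{eq:leak} and \eqref{eq:vanish}. By \eqref{eq:own}, the term with $l=j$ equals $p_j\|w_j^\circ\|^2+o_P(1)$.

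Now let $l\ne j$. Given $w_j^\circ$, the variables $w_j^{\circ\top}g_i$ for $i\in C_l$ are independent and distributed as $\mathcal N(0,\|w_j^\circ\|^2)$. By \eqref{eq:vanish}, the empirical law of $(\hat w_j^\top g_i)_{i\in C_l}$ is therefore within $o_P(1)$ of $\mathcal N(0,\|\hat w_j\|^2)$ in quadratic Wasserstein distance. As $T_{jl}$ is $1$-Lipschitz,
\[
\big(\E_\zeta\,T_{jl}(\|\hat w_j\|\zeta)^2\big)^{1/2}\le\frac{\|t_{jl}\|}{\sqrt{|C_l|}}+o_P(1)=o_P(1).
\]
Together with \eqref{eq:ridge}, this proves \eqref{eq:multi}.

The limit as $\lambda\to0$ follows from the formula. It is infinite at each $p_j$ with $j\le k$ and finite elsewhere. Choose disjoint closed intervals centered at these $k$ points. For small $\lambda$, the value of $F_\lambda$ at the center of each interval exceeds its values at both endpoints. Each interval therefore contains a local maximum. \hfill$\square$

\end{document}
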